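# Active Learning with an Approximate ERM Oracle

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

An active learner tries to match a supervised learner while paying for only some of the labels. A convenient way to build one is to wrap a supervised learner that already exists. Beygelzimer, Hsu, Langford, and Zhang [5] showed how to do this for binary classification, given an oracle for exact empirical risk minimization (ERM). Their algorithm queries a point when forcing the opposite prediction there barely raises the minimum empirical error, and otherwise fills in the label itself. Exact oracles also underlie [6, 8, 16, 17].

Actual supervised learners are not exact. They stop early, minimize a surrogate loss, or come with an approximation ratio. After $T$ examples, the test in [5] compares empirical errors at a resolution that can be as fine as about $1/T$, so any fixed optimization error eventually swamps it. Approximate minimizers are proposed in [6], but without a label bound. In supervised learning, boosting settles the matter: on noise-free data, any learner whose error stays a constant below $1/2$ can be made arbitrarily accurate [19]. We ask how accurate the oracle must be if it is also to save labels.

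Call an oracle $(\alpha,\xi)$-accurate if its error on every weighted sample is at most $\alpha$ times that of a benchmark $h^*$, plus $\xi$. Given $\xi<1/2$ and a bound $\nu\ge \mathrm{err}(h^*)$, our algorithm makes polynomially many oracle calls and reaches error $\frac{\alpha}{1-2\xi}\mathrm{err}(h^*)+\epsilon$. The ratio $\alpha$ costs only a $\mathrm{poly}(\alpha)$ factor in labels. The additive error $\xi$ decides whether labels are saved at all. For the following summary, suppose that $\nu=O(\epsilon)$, that $\alpha/(1-2\xi)$ is bounded, and that the oracle's outputs have VC dimension $d$.

First, if the disagreement coefficient is at most a known $\theta\ge2$, the algorithm uses
$$\tilde O\Big(\theta d+(1-1/\theta)^{1/\xi}\cdot\frac d\epsilon\Big)$$
labels. For algorithms that see the class only through the oracle, the second term is necessary in the worst case, even with no noise and unlimited calls. So a fixed $\xi$ can limit the savings to a constant factor. On the other hand, $\xi=1/(\theta\ln(1/\epsilon))$ already preserves exponential savings, and this is exponentially coarser than the precision used by the test in [5].

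Second, consider savings that hold for every distribution. With exact ERM, exponential savings are possible precisely for classes of finite star number [14]. We show that all such classes keep them when $\xi<1/3$, and that at $\xi=1/3$ a class of star number at most five can lose them entirely. More generally, when $h^*$ may lie outside the class of oracle outputs, as in boosting, every class has a critical value of $\xi$. That value is always $0$, $1/3$, or $1/2$.

The algorithm combines the synthesized labels of [5, 8] with smooth boosting [4, 11]. The ratio $1/(1-2\xi)$ is the one Feldman obtained for supervised boosting [9]. Boosting over a restricted base class is studied in [2], and boosted committees were used as a query heuristic in [1]. Other ways around exact ERM rely on linear separators under log-concave marginals [3], or on a well-specified surrogate or regression model [15, 20]. We know of no earlier label bounds for general classes as a function of the oracle's error.

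Our algorithm is improper, needs the bound $\nu$, and pays a factor $(1+\nu/\epsilon)^4$ in labels. With exact access to the class, the exponent $2$ is attainable [8, 13].

## 2 Preliminaries

Let $\mathcal D$ be a distribution on $\mathcal X\times\{\pm1\}$ with marginal $\mu$ on $\mathcal X$. The learner reads i.i.d. examples and sees a label only if it asks. Write $\mathrm{err}(f):=\Pr[f(x)\ne y]$ and $\rho(f,g):=\Pr[f(x)\neq g(x)]$. Let $H$ be a class of VC dimension $d\ge1$, and let $h^*$ be a benchmark classifier. It may be the best member of $H$, but it need not belong to $H$. A problem is *noise-free* if $\mathrm{err}(h^*)=0$. All sets below are assumed measurable.

An oracle is a deterministic map from weighted samples to $H$. For $\alpha\ge1$ and $0\le\xi<1/2$, it is *$(\alpha,\xi)$-accurate* if its output $h$ always satisfies
$$\sum_i p_i\, I[h(x_i)\ne y_i]\ \le\ \alpha\sum_i p_i\, I[h^*(x_i)\ne y_i]+\xi .$$
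Here $p$ is any probability vector, the labels are arbitrary, and the points range over a fixed set of $\mu$-probability one. We ignore points outside that set. Put $\lambda:=\alpha/(1-2\xi)$.

If $h^*\in H$, then exact ERM is $(1,0)$-accurate. For another example, let the data lie in the unit ball, and let $h^*$ be a homogeneous linear separator with margin $\gamma$ on the support of $\mu$. Minimizing the hinge loss $\max\{0,1-y\langle w,x\rangle/\gamma\}$ over $\|w\|\le1$ to within $\xi$ is then $(1+1/\gamma,\xi)$-accurate.

The algorithm is given $\alpha,\xi,d$, a bound $\nu\in[\mathrm{err}(h^*),1]$, and parameters $\epsilon,\delta,\eta\in(0,1/2]$. The notation $\tilde O$ hides factors polynomial in $\lambda$ and $\log(d/(\epsilon\delta))$.

We use the relative deviation bounds of Vapnik and Chervonenkis [7, Theorem 5.1]. Let $P_n$ be the empirical measure of $n$ independent draws from $P$. Consider a family of events that induces at most $\Pi$ subsets on any $2n$ points, and let $a\ge(4/n)\ln(8\Pi/\delta_0)$. With probability at least $1-\delta_0$, every event in the family has $P-P_n\le\sqrt{aP}$ and $P_n-P\le\sqrt{aP_n}$. Consequently, for all $\zeta\in(0,1]$,
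$$P\le(1+\zeta)P_n+a/\zeta\qquad\text{and}\qquad P_n\le(1+\zeta)P+a/\zeta. \tag{1}$$

## 3 Algorithm

All oracle calls go through one boosting routine. Let $Z$ be a list of $N$ labeled examples. For $1\le k\le N$, let $\mathcal P_k$ be the set of probability vectors on $Z$ with all entries at most $1/k$.

**Vote$(Z,k,\eta)$.** Let $p_1$ be uniform and $B:=\lceil16\eta^{-2}\ln(2N)\rceil$. For $t=1,\dots,B$:

1. Call the oracle with weights $p_t$ to get $h_t$.
2. Multiply the weight of each mistake of $h_t$ by $e^{\eta/4}$ and normalize. Let $p_{t+1}$ be the relative entropy projection of the result onto $\mathcal P_k$.

Return the uniform distribution $V$ on $h_1,\dots,h_B$.

Let $v_i$ be the probability that $h\sim V$ errs on the $i$-th example. Let $\mathrm{err}_k(V,Z):=\max_{p\in\mathcal P_k}p\cdot v$, which is the mean of the $k$ largest $v_i$.

**Fit$(Z,\eta)$.** Run Vote$(Z,k,\eta)$ for every $k\le N$. For each resulting $V$ and each real $\tau$, consider the classifier that predicts $+1$ exactly when $\Pr_{h\sim V}[h(x)=+1]>\tau$. Return the one with the fewest mistakes on $Z$, or a constant if $Z$ is empty.

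The next routine improves a classifier $f$. It takes a bound $r$ on $\rho(f,h^*)$, a noise bound $\nu'$, and an accuracy $\epsilon'$. The parameters $m,k,n,\eta'$ are set in Section 4.

**Epoch$(f,r,\nu',\epsilon')$.**

1. Read $m$ points and synthesize their labels: $\tilde S:=((x_i,f(x_i)))_{i\le m}$. For any point $x$, let $Z_x$ be $\tilde S$ together with $k$ copies of $(x,-f(x))$. Define the query region
$$R:=\{x:\ \mathrm{err}_k(\mathrm{Vote}(Z_x,k,\eta),Z_x)\le\xi+\eta\}.$$
2. Read $n$ more points and query those in $R$. Let $Q$ be the resulting labeled list.
3. Let $g:=\mathrm{Fit}(Q,\eta')$. Return the classifier equal to $g$ on $R$ and to $f$ elsewhere.

The algorithm starts from $f_0\equiv+1$. For $j=1,\dots,J:=\lceil\log_2(1/\epsilon)\rceil$, it sets
$$f_j:=\mathrm{Epoch}(f_{j-1},\ 2\lambda\nu+2^{1-j},\ \nu,\ 2^{-j}),$$
and it outputs $f_J$. Membership in a query region is decided by one run of Vote, both in training and when $f_J$ is evaluated.

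The test asks the same question as the one in [5]: can the prediction at $x$ be flipped while the other predictions are kept? One call to an inexact oracle cannot answer this, because the oracle may give up on a $\xi$ fraction of the weight. Boosting forces it to spread those mistakes evenly. If $h^*(x)\neq f(x)$, then $h^*$ nearly fits $Z_x$, so the vote passes and $x$ is queried. Conversely, a vote passes only if most of its members flip $x$ while their other disagreements with $f$ rarely overlap. The label bounds measure how much room the class leaves for such votes.

## 4 Analysis

Let $\xi':=\xi+\eta$, $\ell:=4+\ln(1/\epsilon)$, and $\delta_0:=\epsilon\delta/(3J)$. Define
$$a(n,B):=\frac4n\ln\frac{8(B+1)^2(2n+1)^{dB}}{\delta_0}.$$
An epoch uses the following parameters.

- $m$ is the least integer with $a(m,1)\le r/\ell$, and $k:=\lceil6\alpha mr/\eta\rceil$. Since $mr\ge1$, we have $k/m\le7\alpha r/\eta$.
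- $\zeta:=\epsilon'/(14\lambda(\nu'+\epsilon'))$ and $\eta':=\zeta/(2\lambda)$.
- $n$ is the least integer with $a(n,B_n)\le\zeta\epsilon'/(12\lambda)$, where $B_n:=\lceil16\eta'^{-2}\ln(2n)\rceil$.

Thus $m=\tilde O(d/r)$ and
$$n=\tilde O\big(d\,(\nu'+\epsilon')^3/\epsilon'^4\big).\tag{2}$$

### 4.1 Error

The first lemma is the standard guarantee of boosting with projections (see [4]).

**Lemma 1.** *If $h^*$ makes $b$ mistakes on $Z$, then $V=\mathrm{Vote}(Z,k,\eta)$ satisfies $\mathrm{err}_k(V,Z)\le\xi+\alpha b/k+\eta/2$.*

*Proof.* Let $z_t\in\{0,1\}^N$ indicate the mistakes of $h_t$, let $\beta:=\eta/4$, and fix $p\in\mathcal P_k$. Projection onto $\mathcal P_k$ does not increase $\mathrm{KL}(p\|\cdot)$, and $e^{\beta z}\le1+\beta z+\beta^2$ for $z\in\{0,1\}$. Hence
$$\mathrm{KL}(p\|p_{t+1})\le \mathrm{KL}(p\|p_t)-\beta(p-p_t)\cdot z_t+\beta^2 .$$
Since $\mathrm{KL}(p\|p_1)\le\ln N$, the average of $(p-p_t)\cdot z_t$ over $t$ is at most $\beta+\ln N/(\beta B)\le\eta/2$. Each entry of $p_t$ is at most $1/k$, so the oracle guarantees $p_t\cdot z_t\le\alpha b/k+\xi$. ∎

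Choosing the threshold of the vote, instead of taking a majority, recovers the ratio of [9].

**Lemma 2.** *If $h^*$ makes $b$ mistakes on $Z$ and $\eta<1-2\xi$, then $\mathrm{Fit}(Z,\eta)$ makes at most $\alpha b/(1-2\xi-\eta)+1/2$.*

*Proof.* Let $k$ be the least integer greater than $2\alpha b/(1-2\xi-\eta)$. It suffices to find a candidate with at most $k/2$ mistakes. If $k>N$, one of the two constant classifiers will do.

Otherwise, Lemma 1 gives $\bar v:=\mathrm{err}_k(V,Z)<1/2$. Let $\sigma\le\bar v$ be the $k$-th largest $v_i$, and draw $\tau$ uniformly from $[\sigma,1-\sigma]$. The $i$-th example is misclassified with probability at most $\max\{v_i-\sigma,0\}/(1-2\sigma)$. These bounds sum to $k(\bar v-\sigma)/(1-2\sigma)\le k/2$. ∎

The next lemma says that the algorithm never skips a point on which it differs from $h^*$. It therefore loses nothing by learning only inside $R$.

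**Lemma 3.** *Suppose $\rho(f,h^*)\le r$, and let $f':=\mathrm{Epoch}(f,r,\nu',\epsilon')$.*

1. *With probability at least $1-\delta_0$ over step 1, $R$ contains every $x$ with $f(x)\ne h^*(x)$.*
2. *If $R$ has this property and $e^*:=\Pr[x\in R,\ h^*(x)\ne y]\le\nu'$, then with probability at least $1-\delta_0$ over step 2,*
$$\mathrm{err}(f')-\mathrm{err}(h^*)\le(\lambda-1)e^*+\epsilon'.$$

*Proof.* By (1), with probability at least $1-\delta_0$, $h^*$ makes at most $3mr$ mistakes on $\tilde S$. If $h^*(x)=-f(x)$, it makes no others on $Z_x$. Lemma 1 and the choice of $k$ then give $x\in R$.

For the second part, consider the event $\{x\in R,\ g(x)\ne y\}$ for $g=h^*$ and for every thresholded vote $g$ of at most $B_n$ members of $H$. By Sauer's lemma, these events induce at most $(B_n+1)^2(2n+1)^{dB_n}$ subsets on $2n$ points. So (1) holds for them with $a=a(n,B_n)\ge1/n$.

We have $\eta'\le\zeta(1-2\xi)/2$, and so $\alpha/(1-2\xi-\eta')\le(1+\zeta)\lambda$. Apply (1) to the output $g$ of Fit, then Lemma 2, then (1) to $h^*$:
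$$\Pr[x\in R,\ g(x)\neq y]\ \le\ (1+\zeta)^3\lambda e^*+\frac{6\lambda a}{\zeta}\ \le\ \lambda e^*+7\zeta\lambda\nu'+\frac{\epsilon'}2\ \le\ \lambda e^*+\epsilon'.$$
Outside $R$ we have $f'=f=h^*$, which gives the claim. ∎

**Theorem 1.** *Suppose the oracle is $(\alpha,\xi)$-accurate and $\mathrm{err}(h^*)\le\nu$. With probability at least $1-\delta$,*
$$\mathrm{err}(f_J)\le\frac{\alpha}{1-2\xi}\,\mathrm{err}(h^*)+\epsilon .$$
*The algorithm reads $T=\tilde O(d(1+\nu/\epsilon)^3/\epsilon)$ examples and makes $\mathrm{poly}(T,1/\eta)$ oracle calls.*

*Proof.* We show by induction that $\mathrm{err}(f_j)\le\lambda\,\mathrm{err}(h^*)+2^{-j}$. This is trivial for $j=0$. If it holds for $j-1$, then
$$\rho(f_{j-1},h^*)\le\mathrm{err}(f_{j-1})+\mathrm{err}(h^*)\le2\lambda\nu+2^{1-j}.$$
Since $e^*\le\mathrm{err}(h^*)\le\nu$, Lemma 3 gives the claim for $j$. The total failure probability is at most $2J\delta_0$. The counts follow from (2) and the definitions of Vote and Fit. ∎

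### 4.2 Label complexity and the disagreement coefficient

Let $\mathrm{Disagree}(t)$ be the set of points at which some $h\in H$ with $\rho(h,h^*)\le t$ differs from $h^*$. Following [12], we say that the disagreement coefficient is at most $\theta$ if $\mu(\mathrm{Disagree}(t))\le\theta t$ for all $t\ge\epsilon$. We take $\theta\ge2$ and write $c:=\ln\frac{\theta}{\theta-1}$, so that $1/\theta\le c<1$.

To bound $\mu(R)$, we order the points by the radius at which they enter the disagreement region, and measure position in this order on a logarithmic scale. On that scale, every hypothesis far from $h^*$ occupies length at least $c$. A vote that loads each point with weight at most $\xi'$ therefore needs total length about $c/\xi'$.

**Lemma 4.** *Suppose the disagreement coefficient is at most $\theta$, $\rho(f,h^*)\le r$, and $r\ge\epsilon$. With probability at least $1-\delta_0$, we have $\mu(R)\le3u$, where*
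$$u:=\max\{e^{8-c/\xi'},\ 2\theta\ell r,\ 28\alpha r/\eta\}.$$

*Proof.* We may assume $u\le1/2$. Put $L:=1+\ln(1/u)$, so that $L+2\le\ell$.

Let $t(x):=\inf\{t:x\in\mathrm{Disagree}(t)\}\in[0,\infty]$. Breaking ties at random, attach to $x\sim\mu$ a variable $U$ that is uniform on $[0,1]$ and satisfies $U\le\mu\{x':t(x')\le t(x)\}$. Then *mark* $x$ with probability $w(U):=\min\{1,u/U\}$. The marks are used only in the analysis. A point is marked with probability $uL$.

Call $h\in H$ *far* if $t:=\rho(h,h^*)>u/(\theta-1)$. Then $t\ge\epsilon$, and on the event $h(x)\ne h^*(x)$ we have $U\le z:=\min\{\theta t,1\}$. This event has probability $t\ge z/\theta$. Also $z(1-1/\theta)\ge u$, and $w$ is nonincreasing. Hence
$$\Pr[x\text{ marked},\ h(x)\ne h^*(x)]\ \ge\ \int_{z(1-1/\theta)}^{z}\frac uv\,dv\ =\ uc .$$
Replacing $h^*$ by $f$ lowers this probability by at most $r$.

Let $F$ be the fraction of $\tilde S$ that is marked. Let $F_h$ be the fraction that is marked and on which $h\ne f$. Apply (1) with $1/\ell$ in place of $\zeta$, so that its additive term is at most $r$. With probability at least $1-\delta_0$, for every far $h$,
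$$\frac km\le\frac u4\le F\le u(L+2),\qquad F_h\ge\frac{uc-2r}{1+1/\ell}\ge uc\Big(1-\frac2\ell\Big).$$
The last step uses $2r\le uc/\ell$. Since $\ell\ge4$ and $L+2\le\ell$, it follows that $F_h/F\ge c/(L+6)$.

Now suppose that $x\in R$, that $f(x)=h^*(x)$, and that $x\notin\mathrm{Disagree}(u/(\theta-1))$. Let $V$ be the vote computed for $x$. Its average error on any $k$ or more examples of $Z_x$ is at most $\xi'$. Applied to the copies of $(x,-f(x))$, this shows that $V$ puts weight at least $1-\xi'$ on hypotheses that differ from $h^*$ at $x$. All of these are far. Applied to the marked examples, it then gives
$$(1-\xi')\frac{c}{L+6}\le\xi' .$$
Thus $\ln(1/u)\ge c/\xi'-c-7>c/\xi'-8$, contrary to the definition of $u$.

So $R\subseteq\{f\ne h^*\}\cup\mathrm{Disagree}(u/(\theta-1))$, and $\mu(R)\le r+2u\le3u$. ∎

**Theorem 2.** *In the setting of Theorem 1, suppose the disagreement coefficient is at most $\theta$, where $\theta\ge2$, and set $\eta:=1/(\theta\ell^2)$. The expected number of queries is*
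$$\tilde O\Big(\theta d\,(1+\nu/\epsilon)^4+(1-1/\theta)^{1/\xi}\cdot\frac d\epsilon\,(1+\nu/\epsilon)^3\Big),$$
*where the second term is absent if $\xi=0$.*

*Proof.* If $c/\xi'\ge\ell$, then $e^{-c/\xi'}\le\epsilon$. Otherwise $\xi'>c/\ell\ge\ell\eta$, and
$$\frac c\xi-\frac c{\xi'}=\frac c{\xi'}\cdot\frac\eta\xi\le\frac{\ell}{\ell-1}\le2 .$$
In both cases $e^{-c/\xi'}\le e^2(1-1/\theta)^{1/\xi}+\epsilon$.

The conclusions of Lemmas 3 and 4 hold in all epochs except with probability $3J\delta_0\le\epsilon$. So in epoch $j$,
$$\mathbb E\,\mu(R)=\tilde O\big((1-1/\theta)^{1/\xi}+\theta(\nu+2^{-j})\big).$$
That epoch makes $n\,\mathbb E\mu(R)$ queries in expectation. Substitute (2) and sum over $j$. ∎

Under bounded noise, the oracle's error can be removed from the final guarantee, even when $\mathrm{err}(h^*)$ is a constant. Suppose that $\Pr[y\ne h^*(x)\mid x]\le(1-1/\kappa)/2$ for some known $\kappa\ge1$. Then $\rho(g,h^*)\le\kappa(\mathrm{err}(g)-\mathrm{err}(h^*))$ for every classifier $g$.

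**Theorem 3.** *Assume this noise condition, a disagreement coefficient at most a known $\theta\ge2$, and a $(1,\xi)$-accurate oracle with $\xi\le1/(3000\,\kappa\theta\ell)$. Then $J$ epochs reach error $\mathrm{err}(h^*)+\epsilon$ with probability at least $1-\delta$. The expected number of queries is at most $d\kappa^4\theta^4\,\mathrm{polylog}(d\kappa\theta/(\epsilon\delta))$.*

*Proof.* Use $\eta:=1/(2\theta\ell)$. Run epoch $j$ with $r:=2^{1-j}$, $\nu':=168\,\theta\ell r$, and $\epsilon':=r/(4\kappa)$.

Suppose $\rho(f_{j-1},h^*)\le r$, as is true for $j=1$. Since $c/\xi'\ge\ell$, Lemma 4 holds with $u=56\,\theta\ell r$, and so $e^*\le\mu(R)\le\nu'$. By Lemma 3,
$$\mathrm{err}(f_j)-\mathrm{err}(h^*)\le4\xi\nu'+\epsilon'\le r/(2\kappa).$$
Hence $\rho(f_j,h^*)\le r/2$, and the induction continues. The total failure probability is at most $\epsilon\delta$. Each epoch therefore makes at most $n(\nu'+\epsilon)$ queries in expectation, and (2) gives the bound. ∎

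### 4.3 A matching lower bound

Our lower bounds hide the target from the oracle and then apply the following standard search bound. They allow the learner to know $\mu$, to query any point, and to call the oracle any number of times.

**Lemma 5.** *Consider $G$ groups of $M\ge16$ cells each. Suppose all cells are disjoint and have mass $\pi$, where $G\pi\ge2\epsilon$. The target is obtained from a known classifier by flipping one unknown cell in each group. Suppose a learner has no information about these cells except noise-free labels, and reaches error $\epsilon$ with probability at least $1/2$ on every target. Then on some target it makes at least $GM/32$ queries in expectation.*

*Proof.* Choose the flipped cells independently and uniformly, and let $q$ be the expected number of queries. Call a group *open* while its flipped cell has not been found and fewer than $M/2$ of its cells have been queried. A query to an open group finds the flipped cell with conditional probability at most $2/M$. Closing a group without finding that cell takes at least $M/2$ queries. So at most $4q/M$ groups are closed in expectation.

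Call a group *solved* if the output has error less than $\pi$ on it. Different choices of the flipped cell are $2\pi$ apart, so a given output solves the group for at most one choice. A group that ends open is therefore solved with conditional probability at most $2/M\le1/8$. Error at most $\epsilon$ requires at least $G/2$ solved groups. Thus $G/4\le4q/M+G/8$. ∎

**Theorem 4.** *Let $\theta\ge2$, $d\ge2$, $0<\xi<1/2$, and $\epsilon\le(1-1/\theta)^{1/\xi}/64$. There is a family of noise-free problems with a common marginal and a common oracle, each with the following properties:*

- *$h^*\in H$, and $H$ has VC dimension at most $d$;*
- *the disagreement coefficient is at most $\theta$;*
- *the oracle minimizes weighted error over $H$ to within $\xi$.*

*Suppose an algorithm sees $H$ only through the oracle, and reaches error $\epsilon$ with probability at least $1/2$ on all these problems. Then on one of them its expected number of queries is at least*
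$$(1-1/\theta)^{1/\xi}\cdot\frac{d-1}{256\,\epsilon}.$$

*Proof.* Let $\mu$ be uniform on $[0,1]$, and identify a classifier with its positive set. Put $z_i:=(1-1/\theta)^i$, $K:=\lceil1/\xi\rceil$, and $I_i:=(z_i,z_{i-1}]$ for $1\le i\le K$. Note that $z_K\ge(1-1/\theta)^{1/\xi}/2\ge32\epsilon$. Divide $[0,z_K]$ into equal cells, forming $G:=d-1$ groups of $M:=\lfloor z_K/(2\epsilon)\rfloor$ cells each.

Let $\mathcal N$ consist of the unions of one cell from each group. Let
$$H_0:=\{I_i\cup A:\ 1\le i\le K,\ A\in\mathcal N\}.$$
There is one problem for each $h^*\in\mathcal N$, with $H:=H_0\cup\{h^*\}$. The oracle is exact ERM over $H_0$, so it does not depend on $h^*$.

In any weighted sample, some $I_i$ has weight at most $1/K\le\xi$. The error of $I_i\cup h^*\in H_0$ is then within $\xi$ of that of $h^*$, so the oracle is as claimed.

A set shattered by $H$ has at most one point in each group and at most one in $(z_K,1]$. So the VC dimension is at most $d$.

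A hypothesis $I_i\cup A$ is at distance at least $z_{i-1}/\theta$ from $h^*$, and differs from it only within $[0,z_{i-1}]$. Hence $\mathrm{Disagree}(t)\subseteq[0,\theta t]$ for every $t$.

Finally, Lemma 5 applies with $G\pi=z_K/M\ge2\epsilon$, and $M\ge z_K/(4\epsilon)$. ∎

Theorems 2 and 4 locate the required precision. Fix $\theta,d\ge2$, and consider noise-free problems with $\alpha=1$ and $0<\xi\le0.49$. Let
$$\xi_\epsilon:=\frac{\ln\frac{\theta}{\theta-1}}{\ln(1/\epsilon)} .$$
For $\xi\le\xi_\epsilon$, polylogarithmically many labels suffice. For larger $\xi$, the worst-case label complexity is $(1/\epsilon)^{1-\xi_\epsilon/\xi}$ up to logarithmic factors, whenever this quantity is at least $64$.

### 4.4 Label complexity on arbitrary distributions

A *$\xi$-star* consists of labeled points $(x_1,y_1),\dots,(x_M,y_M)$ and finitely supported distributions $V_1,\dots,V_M$ on $H$ such that, for every $i$,
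$$\Pr_{h\sim V_i}[h(x_i)=y_i]\le\xi\qquad\text{and}\qquad\Pr_{h\sim V_i}[h(x_j)\ne y_j]\le\xi\quad\text{for all }j\ne i .$$
Let $s_\xi$ be the supremum of the sizes of $\xi$-stars, and call $s:=s_0$ the *star number*. It exceeds the star number of [14] by at most one, because there the labels must come from a member of $H$. Note that $d\le s$. A related scale-sensitive quantity, with a squared-error constraint, appears in [10].

The number $s_\xi$ plays the role for an inexact oracle that $s$ plays for an exact one.

**Theorem 5.**

1. *In the setting of Theorem 1, if $\xi+\eta<1/2$, the expected number of queries is $\tilde O\big(s_{\xi+\eta}\,d\,(1+\nu/\epsilon)^4/\eta\big)$.*
2. *Suppose $M:=\min\{s_\xi,\lfloor1/(2\epsilon)\rfloor\}\ge16$. Consider all noise-free problems with a $(1,\xi)$-accurate oracle whose outputs lie in $H$. Any algorithm that reaches error $\epsilon$ with probability at least $1/2$ on all of them makes at least $M/32$ expected queries on one of them, even if it knows $H$.*

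*Proof.* For the first part, fix $f$ and draw $m+1$ independent points. Call an index $i$ *flippable* if some finitely supported $V_i$ has two properties. It agrees with $f$ at $x_i$ with probability at most $\xi'$, and it disagrees with $f$ with probability above $\xi'$ at fewer than $k$ of the other points. Draw an arc from $i$ to each of those exceptional points.

The graph on the flippable indices has out-degree below $k$, so it can be properly colored with $2k$ colors. Each color class, labeled by $f$, is a $\xi'$-star. Hence at most $2ks_{\xi'}$ indices are flippable.

If $R$ is built from the first $m$ points and $x_{m+1}\in R$, then the index $m+1$ is flippable. By exchangeability,
$$\mathbb E\,\mu(R)\le\frac{2ks_{\xi'}}{m+1}\le\frac{14\,\alpha r s_{\xi'}}{\eta}.$$
Multiply by (2) and sum over the epochs.

For the second part, let $\mu$ be uniform on a $\xi$-star of size $M$. Its points are distinct because $\xi<1/2$. Let $h^*$ be its labeling with one unknown point $x_i$ flipped. At each point of the star, a draw from $V_i$ differs from $h^*$ with probability at most $\xi$. So exact ERM over $H$ is $(1,\xi)$-accurate for every $i$. Apply Lemma 5 with $G=1$. ∎

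It remains to determine when $s_\xi$ is finite. A *two-way ladder* is a sequence of points on which $H$ realizes every labeling with at most one sign change. We use Ramsey's theorem, as was done in [18] to relate stars to thresholds.

**Lemma 6.** *Suppose $s<\infty$.*

1. *If $\xi<1/(s+1)$, then $s_\xi=s$.*
2. *If $\gamma:=1-3\xi>0$, then $\log s_\xi=O\big(s^2\gamma^{-2}\log^2(2s/\gamma)\big)$.*
3. *If $\xi<1/2$ and $s_\xi=\infty$, then $H$ has arbitrarily long two-way ladders.*

*Proof.* For part 1, suppose there is a $\xi$-star of size $s+1$. By a union bound, each $V_i$ contains a hypothesis that flips $x_i$ and no other point of the star. This gives a $0$-star of size $s+1$, which is impossible.

The other two parts use a sampling step. The sets $\{h:h(x)=+1\}$, for $x\in\mathcal X$, form a family of VC dimension at most $s$ on $H$. Indeed, if they shatter $h_1,\dots,h_t$, then there are points with $h_i(x_j)=+1$ exactly when $i=j$, and these form a $0$-star. By the deviation bounds of Section 2, for each $\beta\in(0,1)$ there is $K=O(s\beta^{-2}\log(2s/\beta))$ with the following property. Every finitely supported $V$ is matched to within $\beta$, at all points, by the uniform distribution on some list of $K$ hypotheses from its support.

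For part 2, take a $\xi$-star and condition each $V_i$ on flipping $x_i$. It then flips any other $x_j$ with probability at most
$$\frac{\xi}{1-\xi}\le\frac12-\frac\gamma2 .$$
Sample with $\beta=\gamma/4$ to get lists $h_{i,1},\dots,h_{i,K}$. Every member of list $i$ flips $x_i$, and fewer than half flip any given $x_j$ with $j\ne i$. So for each pair $\{i,j\}$ there is an index $b$ such that $h_{i,b}(x_j)=y_j$ and $h_{j,b}(x_i)=y_i$. Give the pair the color $b$. A monochromatic clique is a $0$-star, so none has $s+1$ vertices. The multicolor Ramsey bound gives $s_\xi\le K^{K(s+1)}$.

For part 3, take a very large $\xi$-star and sample with $\beta<1/2-\xi$, without conditioning. Color each pair $i<j$ by $y_i$ together with the values
$$\big(h_{i,b}(x_i),\ h_{i,b}(x_j),\ h_{j,b}(x_i)\big)_{b\le K}.$$
Fix any $t\ge s+2$. Ramsey's theorem gives a monochromatic set of $t+1$ points. Discard the last and renumber the rest. They share one label $y$. Each index $b$ now has a fixed *pattern*, consisting of the value of $h_{i,b}$ before $x_i$, at $x_i$, and after $x_i$.

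In each of these three positions, more than half of the patterns agree with $(y,-y,y)$. So some pattern begins with $(y,-y)$, and some pattern ends with $(-y,y)$. Neither equals $(y,-y,y)$, since that would give a $0$-star of size $t>s$. They are therefore $(y,-y,-y)$ and $(-y,-y,y)$. The corresponding hypotheses make $x_2,\dots,x_{t-1}$ a two-way ladder. ∎

**Theorem 6.** *Fix a class $H$ and $\xi\in[0,1/2)$. Consider noise-free problems with a $(1,\xi)$-accurate oracle whose outputs lie in $H$, where $h^*$ need not belong to $H$. Let $\Lambda(\epsilon)$ be the minimax expected number of queries needed to reach error $\epsilon$ with probability at least $1/2$.*

1. *If $s=\infty$, then $\Lambda(\epsilon)=\Omega(1/\epsilon)$ for every $\xi$.*
2. *If $s<\infty$ and $H$ has arbitrarily long two-way ladders, then $\Lambda(\epsilon)\le\mathrm{polylog}(1/\epsilon)$ for $\xi<1/3$, and $\Lambda(\epsilon)=\Omega(1/\epsilon)$ for $\xi\ge1/3$.*
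3. *Otherwise, $\Lambda(\epsilon)\le\mathrm{polylog}(1/\epsilon)$ for every $\xi<1/2$.*

*In each polylogarithmic case, the algorithm of Section 3 also attains the agnostic guarantee of Theorem 1, for every $\alpha$, with at most $(1+\nu/\epsilon)^4\,\mathrm{polylog}(1/(\epsilon\delta))$ expected queries. The constants depend on $H$, $\alpha$, and $\xi$.*

*Proof.* In the polylogarithmic cases, choose a constant $\eta$ that keeps $\xi+\eta$ below $1/3$ or $1/2$, respectively. Lemma 6 shows that $s_{\xi+\eta}$ is finite, so Theorems 1 and 5 apply.

For the lower bounds, by Theorem 5 it suffices to show that $s_\xi=\infty$. This is immediate in case 1, which is known from [14]. In case 2, label a two-way ladder with $-1$ throughout. Let $V_i$ be uniform on three hypotheses whose positive sets on the ladder are
$$\{x_j:j\le i\},\qquad\{x_j:j\ge i\},\qquad\emptyset .$$
This is a $\frac13$-star. ∎

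Intervals fall in case 1, decision stumps in case 2, and thresholds of a single orientation in case 3.

The failure at $1/3$ also occurs when $h^*\in H$, provided the learner sees $H$ only through the oracle. Let $\mu$ be uniform on $[0,1)$. Let $H$ consist of the thresholds of both orientations together with the target, which is one of $\lfloor1/(2\epsilon)\rfloor$ equal subintervals. A nested family contributes at most two hypotheses to a $0$-star, so $s\le5$. The three hypotheses above show that exact ERM over the thresholds minimizes weighted error over $H$ to within $1/3$. By Lemma 5, $\Omega(1/\epsilon)$ labels are needed. Any oracle with a fixed $\xi<1/3$ would bring this down to $\mathrm{polylog}(1/\epsilon)$.

Finally, the constant in Theorem 6 must be exponential in $s$ for each fixed $\xi>0$. Let $q:=\lceil4/\xi\rceil$ and $\mathcal X:=\{1,\dots,q\}^N$. Let $H$ consist of the $Nq$ tests of whether a given coordinate has a given value, so that $s\le Nq$. By a Chernoff bound, at most an $(e/4)^{\xi N}$ fraction of $\mathcal X$ agrees with a given word in more than $\xi N$ coordinates. A greedy choice thus finds at least $(4/e)^{\xi N}$ words, no two of which agree that often. Label these words $-1$, and let $V_i$ be uniform on the $N$ tests that the $i$-th word passes. This is a $\xi$-star of size $2^{\Omega(\xi^2s)}$.

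So, for fixed $\xi\in(0,1/3)$, the largest possible value of $\log s_\xi$ lies between $\Omega(s)$ and $O(s^2\log^2 s)$. We leave its exact order open.
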